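# Integer Equivalents of the Knapsack Problem with Real Coefficients: Tight Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boolean Knapsack equation $a^Tx=1$, $x\in\{0,1\}^n$, with positive real coefficients can be solved in $O(n\Delta)$ steps if distinct subset sums of $a$ differ by at least $1/\Delta$. We ask how large an *integer* equation $w^Tx=b$, in the same variables and with the same solutions, has to be. We show that in the worst case over all dimensions the least possible $b$ is
$$\Delta^{(1/2+o(1))\log\log\Delta}\qquad(\Delta\to\infty),$$
where logarithms are binary. In particular, it is not polynomially bounded.

We also prove that positive reals with $N$ distinct subset sums can be replaced by positive integers of total size at most $N^{\frac12\log\log N+12}$, preserving all equalities and inequalities between subset sums. This is best possible up to the additive constant in the exponent. The integers are found in the Blum-Shub-Smale model, in time polynomial in $n$ and $\Delta$, or in $n$ and $N$, respectively.

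## 1 Introduction

In the theory of real computation of Blum, Shub and Smale [5], a number has no length. A classical notion such as pseudopolynomial time therefore needs a new parameter. Brimkov and Dantchev [6] propose one for the following problem.

($\mathrm{KP}_{\mathbf R}$) For a vector $a$ of $n$ positive reals, determine whether $a^Tx=1$ has a solution $x\in\{0,1\}^n$.

Their parameter is the gap
$$\delta(a)=\min\{|a^Tz| : a^Tz\ne0,\ z\in\{-1,0,1\}^n\},$$
and they solve $\mathrm{KP}_{\mathbf R}$ in time $O(n/\delta(a))$. For rational inputs they compare this with clearing denominators and running the classical dynamic programming algorithm. But clearing denominators is only one way to reach an integer equation. Could a better choice always give one of size polynomial in $1/\delta(a)$? Rounding $na_i/\delta(a)$ upwards preserves all strict inequalities between subset sums, so the question concerns the cost of preserving the equalities. To our knowledge it has not been considered.

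In terms of the dimension, the size of integer coefficients is well understood. Cramer's rule gives $n^{n/2}2^{O(n)}$ [14], and this is tight for inequalities [12, 1] and for equations [3]. The algorithm of Frank and Tardos [9] finds integers of size $2^{O(n^3)}$ in polynomial time. Fischer, Polak and Schmidt [8] apply it to a short list of reals that generates the input. For a vector with $N$ subset sums, that idea together with Cramer's rule gives $N^{O(\log n)}$. Order-preserving integer models for sums with a bounded number of terms are studied in [2, 15, 16]. Sets with $N=O(n^2)$ are described in [7].

In this paper we answer the question in the negative, and determine the true growth together with its leading constant. Among equations with $\delta(a)\ge1/\Delta$, the worst-case least right-hand side of an equivalent integer equation in the same variables lies between
$$\Delta^{\frac12\log\log\Delta-O(\log\log\log\Delta)}\quad\text{and}\quad\Delta^{\frac12\log\log\Delta+O(1)}.$$
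The lower bound uses $n=(1+o(1))\log\Delta$ variables. Thus integer coefficients of size $n^{(1/2-o(1))n}$ can be needed even when the gap is as large as $2^{-(1+o(1))n}$.

We also obtain the upper bound $N^{\frac12\log\log N+12}$, which does not involve the dimension. Since $N\le2^n$, it contains the classical bound $n^{n/2}2^{O(n)}$. Both upper bounds come with algorithms.

## 2 Model of Computation and Definitions

Running times refer to the model of [5], where an arithmetic operation or a comparison of reals takes one step. Logarithms are binary, and all implied constants are absolute. We write $[n]=\{1,\dots,n\}$, and call a vector *ternary* if its entries lie in $\{-1,0,1\}$.

An equation $w^Tx=b$ with positive integers $w_1,\dots,w_n,b$ is *equivalent* to $a^Tx=1$ if the two have the same solutions in $\{0,1\}^n$. Let $b(a)$ be the least $b$ for which such an equation exists.

A vector $w\in\mathbf Z^n$ is an *integer model* of $a$ if
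$$\operatorname{sgn}w^Tz=\operatorname{sgn}a^Tz\quad\text{for all ternary } z.$$
If $w$ is a model and $a^Tx_0=1$, then $w^Tx=w^Tx_0$ is equivalent to $a^Tx=1$. We prove the lower bound for equivalent equations and the upper bounds for models.

## 3 Lower Bound

Throughout this section $\Delta$ is sufficiently large, and
$$L=\log\Delta,\qquad k=\lceil\log L\rceil,\qquad s=\Big\lfloor\frac{L}{k+10\log k}\Big\rfloor .$$
We shall build $ks$ rational numbers with a very large common denominator into a Knapsack equation, at the cost of about one binary digit of the gap per number. The starting point is a theorem of Alon and Vũ, which extends a construction of Håstad [12].

**Lemma 1** ([1]) *For every $p$ there is an invertible $p\times p$ matrix with entries $0,1$ whose inverse has an entry of absolute value at least $2^{\frac12p\log p-O(p)}$.*

**Lemma 2** *There are invertible $s\times s$ matrices $R_1,\dots,R_k$ with entries $0,1$ and vectors $g_1,\dots,g_k\in\mathbf Q^s$ with $R_tg_t\in\mathbf Z^s$, such that the least common denominator $Q$ of all entries of $g_1,\dots,g_k$ satisfies*
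$$\tfrac12ks\log s-O(ks)\le\log Q\le ks\log s .$$

**Proof.** Let $A$ be the matrix of Lemma 1 for $p=s-k-1$. Write the large entry as $(A^{-1})_{ij}=P/q$ in lowest terms, with $q>0$, and put $\chi=|P|/q$. Then $\log\chi\ge\frac12s\log s-O(s)$, and in particular $\chi\ge2k$.

For $t\in[k]$ consider the following $s$ equations in the unknowns $u\in\mathbf R^p$ and $\beta,\beta_1,\dots,\beta_k$:
$$Au+\beta e_j=0,\qquad \beta+\beta_l=0\quad(l\in[k]),\qquad u_i+\beta_1+\dots+\beta_t=1 .$$
The first two groups determine all unknowns from $\beta$, and give $u_i=-\beta P/q$. The last equation then gives $\beta=-q/(P+tq)$. Hence the matrix $R_t$ of the system is invertible. Let $g_t$ be the solution.

The denominator of $\beta$ is $Q_t=|P+tq|\ge\chi/2$. For $t\ne t'$, the number $\gcd(Q_t,Q_{t'})$ divides $(t-t')q$ and is coprime to $q$, so it is at most $k$. Therefore
$$Q\ge\operatorname{lcm}(Q_1,\dots,Q_k)\ge\frac{\prod_tQ_t}{\prod_{t<t'}\gcd(Q_t,Q_{t'})}\ge(\chi/2)^kk^{-k^2}.$$
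On the other hand, $Q\le\prod_t|\det R_t|\le s^{ks}$. □

Our equation will have the variables
$$x_t\ (t\in[k]),\qquad v_{tt'}\ (1\le t<t'\le k),\qquad \xi_j,\ \sigma_j\ (j\in[s]),\qquad y_{jt}\ (j\in[s],\ 0\le t\le k).$$
Denote the vector of all of them by $X$. Its dimension is $n=(k+3)s+k+\binom k2=(1+o(1))L$. Consider the $m=s+\binom k2$ linear forms
$$x_t+x_{t'}-v_{tt'}\quad(t<t'),\qquad\qquad \sum_{t=0}^k2^ty_{jt}-\sum_{t=1}^k(2^t-1)x_t-\xi_j\quad(j\in[s]). \tag{1}$$
Their common kernel has dimension $n-o(n)$, but it contains very few ternary vectors.

**Lemma 3** *The ternary vectors $X$ on which all the forms (1) vanish have at most $K=(k+1)^{9s}$ different parts $(x,y)$.*

**Proof.** The first group of forms gives $|x_t+x_{t'}|\le1$. So $x$ has at most one entry $1$ and at most one entry $-1$. Let $t_1$ and $t_2$ be their positions, with position $0$ standing for a missing entry. There are at most $(k+1)^2$ choices of $x$, and $3^s$ choices of $\xi$. Fix these, and fix $j$.

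Let $Y^+$ and $Y^-$ be the sums of $2^t$ over those $t$ with $y_{jt}=1$ and $y_{jt}=-1$, respectively. Then
$$Y^+=Y^-+2^{t_1}-2^{t_2}+\xi_j .$$
Adding or subtracting a power of two modulo $2^{k+1}$ flips an interval of binary digits. The support of $(y_{j0},\dots,y_{jk})$ is the set of digits in which $Y^+$ and $Y^-$ differ. Hence it is the symmetric difference of three possibly empty intervals in $\{0,\dots,k\}$, which leaves at most $(k+1)^6$ possibilities. The support determines $Y^++Y^-$, and therefore both $Y^+$ and $Y^-$.

The total count is at most $(k+1)^2\,3^s(k+1)^{6s}\le K$. □

We can now prove the lower bound.

**Theorem 1** *For every sufficiently large $\Delta$ there is a rational vector $a\in(0,1]^n$, with $n=(1+o(1))\log\Delta$ and $\delta(a)\ge1/\Delta$, such that*
$$b(a)\ge\Delta^{\frac12\log\log\Delta-O(\log\log\log\Delta)} .$$

**Proof.** *1. A random linear form.* Take $R_t$, $g_t$ and $Q$ from Lemma 2, and choose $\lambda$ uniformly from $[Q]$. Let $\gamma_t=(\gamma_{1t},\dots,\gamma_{st})\in[0,1)^s$ be the vector of fractional parts of $\lambda g_t$. Put $h_{j0}=0$ and, for $t\in[k]$,
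$$h_{jt}=\gamma_{jt}+\sum_{t'<t}h_{jt'},\qquad \theta_t=\sum_{j=1}^s\sum_{t'<t}h_{jt'} .$$
Define
$$G(X)=\sum_{j,t}h_{jt}y_{jt}-\sum_t\theta_tx_t-\sum_j\sigma_j .$$
By induction, $0\le h_{jt}\le2^{t-1}$ and $0\le\theta_t\le s2^{t-1}$. Hence $|G(X)|\le H:=3s2^k$ for ternary $X$.

For a fixed ternary $X$ we have $G(X)\equiv\lambda\rho\pmod 1$, where $\rho\in\frac1Q\mathbf Z$ depends only on $(x,y)$. Thus $G(X)$ is uniform on a finite subgroup of $\mathbf R/\mathbf Z$. In a subgroup of order $q$, at most $2\eta q$ nonzero points are at distance less than $\eta$ from zero. Take $\eta=1/(8K)$. By Lemma 3, with probability at least $3/4$,
$$G(X)=0\ \text{ or }\ |G(X)|\ge\eta\qquad\text{for every ternary }X\text{ in the kernel of (1)}. \tag{2}$$

The least common denominator of the $\gamma_{jt}$ is $Q'=Q/\gcd(\lambda,Q)$. Let $\tau$ be the number of divisors of $Q$. A given divisor $q$ of $Q$ divides $\lambda$ with probability $1/q$, so $\gcd(\lambda,Q)\le4\tau$ with probability at least $3/4$. The divisor bound [11, Theorem 317] gives $\log\tau=O(\log Q/\log\log Q)=O(ks)$. We can therefore fix $\lambda$ so that (2) holds and
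$$\log Q'\ge\tfrac12ks\log s-O(ks)=\tfrac12L\log L-O(L\log\log L). \tag{3}$$
The last equality uses $ks=L(1-O(\log k/k))$ and $\log s=\log L-O(\log k)$.

*2. The equation and its gap.* Number the forms (1) as $F_0,\dots,F_{m-1}$, and put
$$\Phi(X)=2H\sum_{i=0}^{m-1}2^{(k+2)i}F_i(X)+G(X).$$
For ternary $X$, each $F_i(X)$ is an integer of absolute value less than $2^{k+2}$. If one of them is nonzero, the displayed sum is a nonzero integer, and $|\Phi(X)|\ge H$. Otherwise (2) applies. So for every ternary $X$,
$$\Phi(X)=0\quad\text{or}\quad\eta\le|\Phi(X)|\le2H\,2^{(k+2)m}. \tag{4}$$

All coefficients of $\Phi$ are nonzero, since every variable other than the $\sigma_j$ occurs in (1). Write $\pm\Phi(X)=\sum_i\varphi_iX_i$, choosing the sign so that a coefficient of largest absolute value is negative. Let $T=\sum_{\varphi_i<0}|\varphi_i|$ and $a_i=|\varphi_i|/T\in(0,1]$. Put $X_i'=1-X_i$ if $\varphi_i<0$, and $X'_i=X_i$ otherwise. The equation $\Phi(X)=0$ becomes $a^TX'=1$.

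By (4), we have $\delta(a)\ge\eta/T$ and $T\le2H\,2^{(k+2)m}$. Thus, for large $\Delta$,
$$\log\frac1{\delta(a)}\le\log(16H)+(k+2)(s+k^2)+9s\log(k+1)\le s(k+10\log k)\le L .$$

*3. Equivalent integer equations.* Let $w^TX'=b$ be equivalent to $a^TX'=1$. Then $\Psi(X)=w^TX'-b$ is an affine function of $X$ with nonzero integer coefficients at all variables, and it vanishes at all Boolean zeros of $\Phi$.

For $t\in[k]$ and $\xi,\sigma\in\{0,1\}^s$, let $X(t,\xi,\sigma)$ be the Boolean point with $x=e_t$, $v_{t't''}=x_{t'}+x_{t''}$ and
$$y_{jt'}=1-\xi_j\quad(t'<t),\qquad y_{jt}=\xi_j,\qquad y_{jt'}=0\quad(t'>t).$$
For fixed $t$ it depends affinely on $(\xi,\sigma)$, with integer coefficients. All the forms (1) vanish at it. Writing $|\sigma|=\sum_j\sigma_j$, we get from the definition of $G$ that
$$\Phi(X(t,\xi,\sigma))=\xi^T\gamma_t-|\sigma| .$$
If $\xi$ is a row of $R_t$, then $\xi^T\gamma_t$ is an integer in $[0,s)$. So every $\sigma$ with $|\sigma|=\xi^T\gamma_t$ gives a zero of $\Phi$.

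Since $Q'>1$, some $\gamma_t$ is nonzero. As $R_t$ is invertible, one of the integers $\xi^T\gamma_t$ lies strictly between $0$ and $s$. Exchanging a one and a zero in the corresponding vectors $\sigma$ shows that all the $\sigma_j$ have the same coefficient $-\mu\ne0$ in $\Psi$. Moreover, $\sigma_1$ takes both values among the solutions. Since $w$ is positive, $b\ge|\mu|$.

The point $X(t,0,0)$ is a zero of $\Phi$, so there is $\psi_t\in\mathbf Z^s$ with
$$\Psi(X(t,\xi,\sigma))=\xi^T\psi_t-\mu|\sigma| .$$
Evaluating at the zeros found above, we obtain $R_t\psi_t=\mu R_t\gamma_t$. Hence $\mu\gamma_t=\psi_t$ is an integer vector for every $t$. It follows that $Q'$ divides $\mu$, so $b\ge Q'$, and (3) completes the proof. □

## 4 Algorithms for Finding Integer Equivalents

We begin with some notation and standard facts. For $c\in\mathbf R^n$ and $I\subseteq[n]$, let $N_I(c)$ be the number of distinct subset sums of $(c_i)_{i\in I}$, and let $N(c)=N_{[n]}(c)$. For an integer $k\ge1$ put
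$$S_k(I)=\Big\{\sum_{i\in I}k_ic_i : k_i\in\mathbf Z,\ |k_i|\le k\Big\}.$$
Writing each $k_i+k$ in binary, we see that
$$|S_k(I)|\le N_I(c)^{\lceil\log(2k+1)\rceil}. \tag{5}$$

A set $D\subseteq[n]$ is *dissociated* if $N_D(c)=2^{|D|}$. Such a set has $|D|\le\log N(c)$. If $D$ is an inclusion-maximal dissociated subset of $J$, then $c_i\in S_1(D)$ for every $i\in J$.

We use two ways of rounding.

(a) For vectors $r_j$ in a Euclidean space and reals $\tau_j$, there are $k_j\in\{\lfloor\tau_j\rfloor,\lceil\tau_j\rceil\}$ with
$$\Big|\sum_j(\tau_j-k_j)r_j\Big|^2\le\frac14\sum_{j:\ \tau_j\notin\mathbf Z}|r_j|^2 .$$
Indeed, independent unbiased rounding satisfies this in expectation.

(b) Let $Z=\sum_i[-v_i,v_i]\subset\mathbf R^d$ be a sum of segments, and let $k\ge1$ be an integer. Every point of $kZ$ can be written as $\sum\tau_iv_i$, with $|\tau_i|\le k$ and at most $d$ non-integer $\tau_i$. To see this, take a vertex of the polytope of all representations.

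### 4.1 A Bound in Terms of the Number of Subset Sums

The next lemma is known. It rests on a theorem of Lewis [13], and the volume estimate is due to Ball [4]. We recall the short argument.

**Lemma 4** *Let $v_1,\dots,v_n$ span $\mathbf R^d$, and let $Z=\sum_i[-v_i,v_i]$. There is an inner product on $\mathbf R^d$ in which $Z$ lies in the ball of radius $\sqrt d$ and has volume at least $2^d$.*

**Proof.** Omit the zero vectors. Choose a matrix $A$ that maximizes $\det A$ subject to $\sum|Av_i|\le d$, and replace each $v_i$ by $Av_i$. Write $v_i=\lambda_iu_i$ with $\lambda_i>0$ and $|u_i|=1$. The Lagrange condition is $\sum\lambda_iu_iu_i^T=\mathrm{Id}$, with $\sum\lambda_i=d$.

For a unit vector $y$, the Cauchy-Schwarz inequality gives $\sum\lambda_i|u_i^Ty|\le\sqrt d$, which is the first claim. The formula for the volume of a sum of segments and the Cauchy-Binet formula give
$$2^{-d}\operatorname{vol}Z=\sum_{|I|=d}|\det u_I|\prod_{i\in I}\lambda_i\ \ge\sum_{|I|=d}(\det u_I)^2\prod_{i\in I}\lambda_i=1,$$
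where $u_I$ is the matrix with columns $u_i$, $i\in I$. □

Call $c\in\mathbf Z^n$ *rigid* if $\gcd(c_1,\dots,c_n)=1$ and the hyperplane $c^\perp$ is spanned by ternary vectors. We bound such a vector by covering all the integers in $[-\|c\|_1,\|c\|_1]$ with few translates of a set $S_k([n])$.

**Lemma 5** *Let $c$ be rigid, let $D$ be a maximal dissociated subset of $[n]$, and put $d=|D|$, $\ell=\lceil\sqrt d\,\rceil$. Then*
$$\|c\|_1\le56^d\,|S_{3\ell}([n])| .$$

**Proof.** Identify $\mathbf R^D$ with $\mathbf R^d$, and put $\phi(y)=\sum_{i\in D}c_iy_i$. Choose ternary vectors $v_1,\dots,v_n\in\mathbf R^d$ with $\phi(v_i)=c_i$, taking $v_i=e_i$ for $i\in D$. Let $Z=\sum_i[-v_i,v_i]$. Then
$$\phi(\mathbf Z^d)=\mathbf Z,\qquad\phi(Z)=[-\|c\|_1,\|c\|_1].$$
The map $z\mapsto\sum z_iv_i$ takes $c^\perp$ onto $\ker\phi$. By rigidity, $\ker\phi$ has a basis $r_1,\dots,r_{d-1}\in Z\cap\mathbf Z^d$.

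We first use the norm $|\cdot|$ and the volume given by Lemma 4. For an integer $t$ with $|t|\le\|c\|_1$, choose $y\in\mathbf Z^d$ and $p\in Z$ with $\phi(y)=\phi(p)=t$. Write $y-p=\sum\tau_jr_j$, round the $\tau_j$ to integers $k_j$ by (a), and put $y_t=y-\sum k_jr_j$. Then
$$y_t\in\mathbf Z^d,\qquad\phi(y_t)=t,\qquad|y_t|\le\sqrt d+d/2\le2d .$$
Let $Y$ be a maximal set of points $y_t$ for which the bodies $y_t+\sqrt d\,Z$ are pairwise disjoint. These bodies lie in the ball of radius $3d$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
$$|Y|\le\frac{(3d)^d(2\pi e/d)^{d/2}}{(2\sqrt d)^d}<7^d .$$
By maximality, every $y_t$ lies in $Y+(2\ell Z\cap\mathbf Z^d)$. Therefore
$$\|c\|_1\le7^d\,|\phi(2\ell Z\cap\mathbf Z^d)| . \tag{6}$$

We now return to the standard norms, in which $\|v_i\|_2^2\le d$. By (b) and (a), any $y\in2\ell Z\cap\mathbf Z^d$ has the form $\sum k_iv_i+f$, with integers $|k_i|\le2\ell$ and $\|f\|_2\le d/2$. The vector $f$ is integer, and $\|f\|_1\le\ell d$.

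Dividing its entries by $\ell$ and rounding towards zero, write $f=\ell f'+f''$ with integer vectors satisfying $\|f'\|_1\le d$ and $\|f''\|_\infty<\ell$. Then $\phi(y)\in\ell\phi(f')+S_{3\ell}([n])$. There are at most $2^d\binom{2d}d\le8^d$ possibilities for $f'$, so the lemma follows from (6). □

**Theorem 2** *Every vector $a$ of $n$ positive reals with $N$ distinct subset sums has an integer model $w$ with*
$$\|w\|_1\le N^{\frac12\log\log N+12}.$$
*Such a model can be found in time polynomial in $n$ and $N$.*

**Proof.** As is usual in this subject (see, e.g., [2, 15]), we pass to the extreme rays of the cone
$$C=\{c\in\mathbf R^n : c^Tz\ge0\text{ for all ternary }z\text{ with }a^Tz\ge0\}.$$
This cone lies in the nonnegative orthant. Every $c\in C$ satisfies all the equalities between subset sums that $a$ does. Consequently,
$$N_I(c)\le N_I(a)\qquad\text{for all } I\subseteq[n]. \tag{7}$$
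Also, $c$ is determined by its entries on a maximal dissociated set for $a$, so $\dim C\le\log N$.

By Carathéodory's theorem, $a$ is a combination with positive coefficients of $r\le\log N$ vectors $c^1,\dots,c^r$ on extreme rays of $C$. Scale each to be an integer vector with greatest common divisor $1$. Each satisfies $n-1$ linearly independent defining constraints with equality, so it is rigid. Put
$$w=c^1+\dots+c^r .$$
Let $z$ be ternary. If $a^Tz=0$, then all $(c^j)^Tz$ are zero. If $a^Tz>0$, then all are nonnegative and at least one is positive. Thus $w$ is a model.

Apply Lemma 5 to $c^j$. We have $d\le\log N$ and $56^d\le N^6$. Moreover,
$$6\ell+1\le14\sqrt d,\qquad\text{so}\qquad\lceil\log(6\ell+1)\rceil\le\tfrac12\log d+5 . \tag{8}$$
By (5) and (7), $\|c^j\|_1\le N^{\frac12\log\log N+11}$. Summing over $j$ gives the stated bound.

It remains to compute $w$. For $i=0,\dots,n$ we keep a sorted list of the distinct subset sums of $a_1,\dots,a_i$, each with a Boolean vector representing it. Step $i$ merges the previous list with its translate by $a_i$. Whenever two entries with representatives $x,x'$ coincide, we record the equation $c^Tx=c^Tx'$ and keep one of them. At the end we record the inequality $c^Tx\le c^Tx'$ for each pair of consecutive entries.

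By induction on $i$, the recorded equations imply $c^Tx=c^T\bar x$ for every Boolean $x$, where $\bar x$ is the representative of $a^Tx$. So the $O(nN)$ recorded constraints define $C$, and their coefficients are ternary.

By linear programming we find a rational $a'\in C$ that satisfies every recorded inequality with slack at least $1$. This system is feasible, since a multiple of $a$ satisfies it. The vector $a'$ gives the same signs as $a$ on all ternary vectors, so it may replace $a$ in the argument above. Finally, a rational point of a rational polytope can be written in polynomial time as a positive convex combination of affinely independent vertices [10, Theorem 6.5.11]. Applying this to $a'/\|a'\|_1$ in $C\cap\{\sum c_i=1\}$ yields $c^1,\dots,c^r$. □

The exponent in Theorem 2 is optimal up to an additive constant. Take $A$ from Lemma 1 with $p=\lfloor\log N\rfloor-1$, and let $u=A^{-1}e_j$ be the column containing the large entry. Let $a$ consist of $1$ and the nonzero numbers $|u_i|$. It has at most $N$ subset sums. The equations $Au=e_j$ are ternary relations that determine $a$ up to a factor. So every integer model is a multiple of $a$, and has an entry of size at least $N^{\frac12\log\log N-O(1)}$.

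### 4.2 A Bound in Terms of the Gap

If $\delta(a)\ge1/\Delta$ and all $a_i\le1$, then
$$N_I(a)\le|I|\Delta+1 . \tag{9}$$
For large $n$, substituting this into Theorem 2 does not match Theorem 1. The next lemma shows that, up to a polynomial factor, the relevant growth of $S_k$ is caused by very few coefficients.

**Lemma 6** *Let $c\in\mathbf R^n$, let $N\ge\max\{N(c),4\}$, and put $L=\lceil\log N\rceil$. There is $I\subseteq[n]$ with $|I|\le3L^4$ such that*
$$|S_k([n]\setminus I)|\le N^{12}\qquad\text{whenever } 2k+1\le L^5 .$$

**Proof.** Put $m=2L^3$. Choose $D_1,\dots,D_m,D$ successively, each a maximal dissociated subset of the indices not yet used. Let $I$ be their union, $J=[n]\setminus I$, and $d=|D|$. Then $d\le L$ and $|I|\le3L^4$. If $d=0$, then $c_i=0$ for all $i\in J$, and we are done.

Otherwise let $\phi(y)=\sum_{i\in D}c_iy_i$. For $i\in J$ choose a ternary $v_i\in\mathbf R^d$ with $\phi(v_i)=c_i$, and put $Z=\sum_{i\in J}[-v_i,v_i]$. Let $U$ be the set of points of $\mathbf Z^d$ within $\ell_1$-distance $L^3$ of $Z$. We claim that
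$$|\phi(U)|\le N^2 . \tag{10}$$

By (b), a point $y\in U$ is a ternary combination of the $v_i$ plus an integer vector $f$ with $\|f\|_1\le L^3+d^2\le m$. So $\phi(f)$ is a sum of at most $m$ terms $\pm c_i$ with $i\in D$. By the maximality of $D_j$, the $j$th of these terms lies in $S_1(D_j)$. Since $J,D_1,\dots,D_m$ are disjoint, $\phi(y)\in S_1([n])$. This set consists of differences of two subset sums, which proves (10).

Let $W$ be the span of the integer vectors $y\in\ker\phi$ with $\|y\|_\infty<L$, and let $r=d-\dim W$. Choose $r$ unit vectors that are linearly independent modulo $W$. Their $L^r$ combinations with coefficients in $\{0,\dots,L-1\}$ lie in $U$. By the definition of $W$, they have distinct values of $\phi$. Hence
$$L^r\le N^2 . \tag{11}$$

Let $\pi:\mathbf R^d\to\mathbf R^d/W$ be the projection. Take a maximal set $Y\subseteq kZ\cap\mathbf Z^d$ for which the sets $\pi(y)+\frac12\pi(Z)$, $y\in Y$, are pairwise disjoint. They lie in $(k+\frac12)\pi(Z)$. Comparing volumes in the span of $\pi(Z)$ and using (11), we get
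$$|Y|\le(2k+1)^r\le L^{5r}\le N^{10}.$$

For every $y\in kZ\cap\mathbf Z^d$ there is $y_0\in Y$ with $y-y_0\in Z+W$. The space $W$ has a basis of at most $L$ integer vectors in $\ker\phi$, each of $\ell_1$-norm at most $L^2$. Subtracting a suitable integer combination of them moves $y-y_0$ into $U$ without changing $\phi$. Thus
$$S_k(J)\subseteq\phi(kZ\cap\mathbf Z^d)\subseteq\phi(Y)+\phi(U),$$
and the lemma follows from (10). □

**Theorem 3** *Let $\Delta\ge4$ be an integer, and let $a$ be a vector of $n$ positive reals with $\delta(a)\ge1/\Delta$. Then*
$$b(a)\le\Delta^{\frac12\log\log\Delta+O(1)} .$$
*If all $a_i\le1$, then $a$ has an integer model whose entries obey the same bound. An equation and a model within these bounds can be found in time polynomial in $n$ and $\Delta$.*

**Proof.** Suppose first that all $a_i\le1$. The coefficients take at most $\Delta$ different values. Form $\bar a$ by discarding all copies of each value beyond the first $2\Delta$. It has at most $2\Delta^2$ entries, and by (9) at most $N:=3\Delta^3$ subset sums. Put $L=\lceil\log N\rceil$.

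Let $\bar w=c^1+\dots+c^r$, with $r\le L$, be the model of $\bar a$ constructed in Theorem 2. Apply Lemmas 5 and 6 to each $c^j$, with $k=3\ell$. This is allowed, since $2k+1\le14\sqrt L\le L^5$ by (8). The set $S_k$ of all indices is the sum of the sets $S_k$ of $I$ and of its complement. Using (5), (7), (8) and (9), we obtain
$$\|c^j\|_1\le N^6\cdot N^{12}\cdot|S_k(I)|\le N^{18}\,(4L^4\Delta)^{\frac12\log L+5}.$$
Here $\log L=\log\log\Delta+O(1)$ and $(4L^4)^{\frac12\log L+5}=\Delta^{O(1)}$. Consequently,
$$\|\bar w\|_1\le\Delta^{\frac12\log\log\Delta+O(1)} .$$

Equal entries of $\bar a$ have equal weights in $\bar w$. Extend $\bar w$ to $w\in\mathbf Z^n$ by the same rule. We prove that $\operatorname{sgn}w^Tz=\operatorname{sgn}a^Tz$ for ternary $z$, by induction on the number $t$ of nonzero entries of $z$. If $t\le2\Delta$, we can permute equal coefficients so that $z$ is supported on $\bar a$, and the claim holds.

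Let $t>2\Delta$, and assume by symmetry that $a^Tz\ge0$. It suffices to split the terms of $a^Tz$ into two nonempty groups with nonnegative sums, since the induction hypothesis applies to each. There are two cases.

1. If $a^Tz\ge1$, we split off one positive term.

2. If $0\le a^Tz<1$, we order the terms as follows. While terms of both signs remain, we take a positive term if the current sum is at most $0$, and a negative term otherwise. After that the sums move monotonically to $a^Tz$. So all $t$ nonempty partial sums lie in $(-1,1]$. Any two are equal or differ by at least $1/\Delta$, so they take at most $2\Delta$ values, and two of them coincide. The terms between these two form a proper nonempty group with sum zero.

Thus $w$ is a model of $a$.

Now let $a$ be arbitrary. If $a^Tx=1$ has no solution, take $b=1$ and all $w_i=2$. Otherwise let $x_0$ be a solution. It uses at most $\Delta$ coefficients, none larger than $1$. Construct $w$ as above on the coefficients $a_i\le1$, put $b=w^Tx_0$, and give the remaining variables the weight $b+1$. The resulting equation is equivalent to $a^Tx=1$, and $b\le\Delta\|\bar w\|_1$.

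The coefficients $a_i\le1$ have at most $n\Delta+1$ subset sums. Their sorted list provides $x_0$ if it exists. It also provides their gap, so $\Delta$ need not be known in advance. The rest of the computation is that of Theorem 2. □

## 5 Concluding Remarks

Theorems 1 and 3 together give
$$\max\{b(a) : \delta(a)\ge1/\Delta\}=\Delta^{(1/2+o(1))\log\log\Delta},$$
where the maximum is over positive real vectors of all dimensions. On the inputs of Theorem 1, the algorithm of [6] takes $O(\Delta\log\Delta)$ steps. The classical dynamic programming table has superpolynomial size for every equivalent integer equation.

The lower bound concerns equations in the same variables, and this restriction is necessary. Let all $a_i\le1$, and let $w^Tx=b$ be the equation built from the model in Theorem 3. Then $w^Tx-b$ takes at most $n\Delta$ nonzero values on $\{0,1\}^n$, so some prime $p$, polynomially bounded in $n$ and $\Delta$, divides none of them. The equation is equivalent to a congruence modulo $p$. With $O(\log n)$ additional Boolean variables, this congruence becomes an equation of polynomial size.

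In terms of $N$, our upper and lower exponents differ by a constant. In terms of $\Delta$, they differ by $O(\log\log\log\Delta)$. We do not know whether a term of this order is really present.

## References

[1] Alon, N., and V.H. Vũ (1997), Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *J. Combin. Theory Ser. A* **79**, 133-160.

[2] Amirkhanyan, G., A. Bush, and E. Croot (2014), Order-preserving Freiman isomorphisms, arXiv:1409.8535.

[3] Babai, L., K.A. Hansen, V.V. Podolskii, and X. Sun (2021), Weights of exact threshold functions, *Izv. Math.* **85** (6), 1039-1059.

[4] Ball, K. (1991), Shadows of convex bodies, *Trans. Amer. Math. Soc.* **327**, 891-901.

[5] Blum, L., M. Shub, and S. Smale (1989), On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines, *Bull. Amer. Math. Soc. (NS)* **21**, 1-46.

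[6] Brimkov, V.E., and S.S. Dantchev (1998), Lower bounds, "pseudopolynomial" and approximation algorithms for the Knapsack problem with real coefficients, *Electronic Colloquium on Computational Complexity*, Report No. 15.

[7] Carpenter, R., C. Defant, and N. Kravitz (2026), Sets with few subset sums, arXiv:2605.05498.

[8] Fischer, N., A. Polak, and J. Schmidt (2026), 3SUM is really hard: a real-to-integer reduction, arXiv:2610.10153.

[9] Frank, A., and É. Tardos (1987), An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7**, 49-65.

[10] Grötschel, M., L. Lovász, and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer.

[11] Hardy, G.H., and E.M. Wright (1979), *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press.

[12] Håstad, J. (1994), On the size of weights for threshold gates, *SIAM J. Discrete Math.* **7**, 484-492.

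[13] Lewis, D.R. (1978), Finite dimensional subspaces of $L_p$, *Studia Math.* **63**, 207-212.

[14] Muroga, S., I. Toda, and S. Takasu (1961), Theory of majority decision elements, *J. Franklin Inst.* **271**, 376-418.

[15] Shin, H. (2026), Iterated-sumset spectra: the complete exponent law and its rank geometry, arXiv:2609.01690.

[16] Zhang, E. (2026), Sharp order-preserving integer models for short additive equalities, arXiv:2609.08915.
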